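# Critical Training Horizons for Fast Hyperparameter Transfer with Momentum in Shallow Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rate tuned on a shallow linear network of width $n$ transfers fast to infinite width when gradient descent runs for $T=o(\sqrt n)$ steps (Sakai and Imaizumi, 2026). We determine what becomes of this guarantee under heavy-ball momentum. For data drawn from a density, with a Gram matrix of rank $r\ge5$ and bounded condition number, we obtain three results. (i) With a fixed momentum above Polyak's value, transfer is fast if and only if $T=o(n^{(r-1)/(2r)})$. (ii) At this horizon, the gap between the finite-width and infinite-width optimal learning rates jumps from order $n^{-1/2}$ to order one. (iii) If momentum is tuned together with the learning rate, the optimal pair is consistent at all growing horizons, but transfer is fast if and only if $T=o(n^{1/10})$, and a second transition occurs at $n^{1/6}$. The first threshold comes from a simultaneous Diophantine approximation problem, and the other two come from critical damping.

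## 1 Introduction

### 1.1 Background and Motivation

Large networks are often trained with hyperparameters selected on a narrow proxy (Yang et al., 2021). Hayou (2026) supported this practice by proving that the optimal learning rate of a linear network under $\mu$P converges with width. Ghosh et al. (2026) proposed a quantitative standard: transfer is *fast* if the loss incurred by reusing the proxy's hyperparameters is negligible compared with the difference between the two tuned losses.

Two recent papers let the horizon $T$ grow with the width $n$. Sakai and Imaizumi (2026) prove fast transfer for $T=o(\sqrt n)$ in a shallow linear network trained by gradient descent. Their limits depend only on the two extreme eigenspaces of the data. Wen et al. (2026) find the window $T\asymp n^\gamma$, $\gamma<1/2$, for gradient descent in sketched regression with a power-law spectrum. They also prove fast transfer at fixed $T$ for polynomial networks, and note that this argument covers momentum.

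The agreement between two very different spectra suggests that $\sqrt n$ might be the general answer. In both models, however, the gradient-descent loss is convex in the learning rate. Momentum makes each mode oscillate, so tuning can also choose the phase at which each mode stops. This leads to the following question.

> *For how long can a network be trained with momentum before the hyperparameters tuned at width $n$ cease to transfer fast, and does tuning the momentum help?*

### 1.2 This Study

We keep the network and the transfer gaps of Sakai and Imaizumi (2026), and replace gradient descent by the heavy-ball method. We prove the following.

- **A rank-dependent critical horizon.** For fixed momentum above Polyak's value, fast transfer is equivalent to $T=o(n^{(r-1)/(2r)})$. We also find the order of the transfer penalty along every sequence $T\to\infty$ (Theorem 3.1; Corollary 3.3).
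- **Inconsistency of the tuned learning rate.** Beyond that horizon, the proxy and the infinite-width model select learning rates at distance of order one (Theorem 3.1).
- **Two critical horizons under joint tuning.** When momentum is tuned too, fast transfer is equivalent to $T=o(n^{1/10})$. Between $n^{1/10}$ and $n^{1/6}$ it succeeds with limiting probability strictly between zero and one. Beyond $n^{1/6}$ it fails with probability tending to one (Theorem 3.2; Corollary 3.3).

Thus width $n\gg T^2$ suffices for gradient descent, whereas joint tuning requires $n\gg T^{10}$. To our knowledge, these are the first sharp growing-horizon transfer results with momentum. Appendix A discusses the origins of the tools we use.

## 2 Problem Setup and Transfer Framework

### 2.1 Model and exact loss dynamics

Fix $m$ and $d$, and let $X\in\mathbb R^{m\times d}$ and $y\in\mathbb R^m$ be the data. The network is $f_n(x)=V^\top W_1W_0x$, with $W_0\in\mathbb R^{n\times d}$, $W_1\in\mathbb R^{n\times n}$ and $V\in\mathbb R^n$. Their initial entries are independent centered Gaussians of variances $d^{-1}$, $n^{-1}$ and $n^{-2}$, respectively. Only $W_1$ is trained, on the loss $\mathcal L_n=(2m)^{-1}\|f_n(X)-y\|^2$:
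$$
W_1^{(t+1)}=W_1^{(t)}-\eta\nabla\mathcal L_n(W_1^{(t)})+\beta\,(W_1^{(t)}-W_1^{(t-1)}),\qquad W_1^{(-1)}=W_1^{(0)}.
$$

Put $K=XX^\top/d$ and $A_n=\|V\|^2XW_0^\top W_0X^\top$. Predictions are linear in $W_1$, and a gradient step changes the residual $\chi=f_n(X)-y$ by $-\eta A_n\chi/m$. Hence $\chi^{(T)}=p_T(\eta A_n/m)\chi^{(0)}$, where
$$
p_{-1}=p_0=1,\qquad p_{t+1}(x)=(1+\beta-x)\,p_t(x)-\beta\,p_{t-1}(x).
$$
We write $\phi_{n,T}(\eta,\beta)$ for the loss after $T$ steps.

### 2.2 Infinite-width objectives and spectral geometry

Let $\lambda_1>\dots>\lambda_r$ be the positive eigenvalues of $K$, with unit eigenvectors $u_j$. They are almost surely simple under the assumption below. Set
$$
\mu_j=\lambda_j/m,\qquad \nu_j=\log\mu_j,\qquad \omega_j=\langle y,u_j\rangle^2,\qquad D=(\nu,\omega),\qquad \kappa=\lambda_1/\lambda_r .
$$
The infinite-width objective is
$$
\phi_{\infty,T}(\eta,\beta)=\phi_0+\frac1{2m}\sum_{j=1}^r\omega_j\,p_T(\eta\mu_j)^2, \tag{1}
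$$
where $2m\phi_0$ is the squared norm of the projection of $y$ onto $\ker K$.

For $n\ge d$, the range of $A_n$ almost surely equals that of $K$ and contains the initial prediction. So $\phi_{n,T}$ is also given by (1), with $D$ replaced by the vector $D_n=(\nu_n,\omega_n)$ built from $(A_n,\chi^{(0)})$.

Mode $j$ is *underdamped* if $(1-\sqrt\beta)^2<\eta\mu_j<(1+\sqrt\beta)^2$. Polyak's tuning is
$$
\eta_*=\frac4{(\sqrt{\mu_1}+\sqrt{\mu_r})^2},\qquad \beta_*=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .
$$
Some learning rate makes all modes underdamped exactly when $\beta>\beta_*$.

**Assumption 2.1 (Generic data).** The pair $(X,y)$ is drawn once, independently of the initialization, from a law with a Lebesgue density. The rank $r=\min(m,d)$ is at least $5$. There is a constant $\bar\beta<1$ such that $\beta_*<\bar\beta$ almost surely.

For example, $\bar\beta=0.9$ allows Gaussian data conditioned on $\kappa\le1400$. Some genericity is needed: if the spectrum is proportional to $r$ zeros of $p_T$, the optimal excess loss vanishes.

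The vector $D$ has a density. This holds for standard Gaussian data, and hence for every absolutely continuous law. Probabilities below refer to both the data and the initialization.

### 2.3 Optimal hyperparameters and transfer quantities

We consider two search sets for $(\eta,\beta)$:

- *fixed momentum*: $[0,\infty)\times\{\bar\beta\}$;
- *joint tuning*: $[0,\infty)\times[0,\bar\beta]$.

For $n\le\infty$, let $(\eta_{n,T},\beta_{n,T})$ be the lexicographically smallest minimizer of $\phi_{n,T}$ on the search set, and let $\phi^*_{n,T}$ be the minimum.

**Definition 2.2** (Ghosh et al., 2026; Sakai and Imaizumi, 2026). The loss gap, hyperparameter gap and transfer suboptimality gap are
$$
a_{n,T}=|\phi^*_{n,T}-\phi^*_{\infty,T}|,\qquad b_{n,T}=\|(\eta_{n,T},\beta_{n,T})-(\eta_{\infty,T},\beta_{\infty,T})\|,
$$
$$
c_{n,T}=\phi_{\infty,T}(\eta_{n,T},\beta_{n,T})-\phi^*_{\infty,T}.
$$
Transfer is *fast* if $c_{n,T}=o_p(a_{n,T})$.

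We write $Y_n=\Theta_p(y_n)$ when both $Y_n/y_n$ and $y_n/Y_n$ are bounded in probability.

## 3 Main results

Throughout, Assumption 2.1 holds and $T=T_n\to\infty$, at any rate.

### 3.1 Transfer at fixed momentum

**Theorem 3.1 (Fixed momentum).** Let $\tau=T^{r/(r-1)}/\sqrt n$. Then
$$
\phi^*_{\infty,T}-\phi_0=\Theta_p\big(\bar\beta^TT^{-2/(r-1)}\big),\qquad c_{n,T}=\Theta_p\big(\bar\beta^T\min\{T^2/n,1\}\big).
$$
Moreover:

1. If $\tau\to0$, then $b_{n,T}=\Theta_p(n^{-1/2})$ and $c_{n,T}/a_{n,T}=\Theta_p(\tau)$.
2. If $\tau$ has a limit in $(0,\infty)$, then $a_{n,T}/c_{n,T}=O_p(1)$.
3. If $\tau\to\infty$, then $b_{n,T}=\Theta_p(1)$ and $c_{n,T}/a_{n,T}\to\infty$ in probability.

### 3.2 Transfer under joint tuning

Tuning the momentum removes the inconsistency in part 3, because it drives the optimizer to Polyak's tuning. It also makes the optimum much sharper.

**Theorem 3.2 (Joint tuning).** We have $(\eta_{\infty,T},\beta_{\infty,T})=(\eta_*,\beta_*)+O_p(T^{-1})$ and $b_{n,T}=O_p(T^{-1}+n^{-1/2})$. There are events $\mathcal B_T$, determined by the data, with $\mathrm P(\mathcal B_T)\to p\in(0,1)$, such that the following hold.

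1. If $T=O(n^{1/6})$, then $a_{n,T}=\Theta_p(\beta_*^T\,T/\sqrt n)$ and
$$
\frac{c_{n,T}}{a_{n,T}}=o_p(1)+\begin{cases}\Theta_p(T^5/\sqrt n)&\text{on }\mathcal B_T,\\ \Theta_p(T^3/\sqrt n)&\text{off }\mathcal B_T.\end{cases}
$$
2. If $T/n^{1/6}\to\infty$, then $c_{n,T}/a_{n,T}\to\infty$ in probability.

Passing to subsequences in the two theorems gives the critical horizons.

**Corollary 3.3 (Critical horizons).** At fixed momentum, transfer is fast if and only if $T=o(n^{(r-1)/(2r)})$. Under joint tuning, it is fast if and only if $T=o(n^{1/10})$, and for every $\gamma>0$,
$$
\mathrm P(c_{n,T}\le\gamma\,a_{n,T})\to\begin{cases}1,&T\ll n^{1/10},\\ 1-p,&n^{1/10}\ll T\ll n^{1/6},\\ 0,&T\gg n^{1/6}.\end{cases}
$$

## 4 Perturbation structure of transfer with momentum

This section explains the exponents informally. The proofs are in Appendices B–F.

**Resonances.** The polynomial $p_T$ has $T$ zeros in the underdamped interval. A good learning rate places all $r$ numbers $\eta\mu_j$ near zeros. The $T^r$ choices of zeros give $T^r$ points in the $(r-1)$-dimensional space of spectra modulo scaling. We prove that these points are well spread, so the nearest is at distance of order $T^{-r/(r-1)}$ from the true spectrum. Finite width moves the spectrum by $n^{-1/2}$. Once this is the larger distance, the proxy selects a different tuple of zeros.

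**Critical damping.** Under joint tuning, the optimizer keeps each extreme mode inside the underdamped interval by a margin of order $v/T$, and places it almost exactly at a zero. The interior modes determine the two rescaled margins through a random minimization problem on $[0,\infty)^2$.

If a limiting margin is positive, the slope of $\beta^{-T/2}p_T$ at the chosen zero has order $T^2$. If it is zero, the slope has order $T^3$. After division by $\beta_*^T$, the penalty therefore has order $T^4/n$ or $T^6/n$, against a loss gap of order $T/\sqrt n$. The number $p$ is the probability that the limiting minimizer lies on the boundary of the quadrant.

## 5 Implications for mechanisms of learning-rate transfer

**Relation to the local perturbation formulation.** Sakai and Imaizumi (2026, Section 4.2) derive fast transfer from a loss response, a gradient response and a curvature, assuming that the optimizer has been localized. At fixed momentum these scales turn out to be $\bar\beta^TT^{(r-2)/(r-1)}$, $\bar\beta^TT^2$ and $\bar\beta^TT^2$, and their criterion becomes $\tau\to0$. Here the first scale and the localization are both global matters, decided by a competition among many valleys.

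**Relation to spectral explanations.** Noci et al. (2024) link transfer to the consistency of Hessian eigenvalues across width. In our model every nonzero Hessian eigenvalue converges at rate $n^{-1/2}$, yet the optimal learning rates can stay apart.

**What failure means.** Fast transfer is a relative criterion. For $T=O(n^{1/6})$, the jointly transferred pair still attains excess loss $O_p(\beta_*^T)$, exponentially below that of gradient descent. Failure means that retuning at large width matters at least as much, in order of magnitude, as the change of width itself.

## 6 Conclusion

Momentum shortens the horizon of fast transfer to $n^{(r-1)/(2r)}$ when it is fixed above Polyak's value, and to $n^{1/10}$ when it is tuned. The results concern exact minimization of the full-batch terminal loss. We have not treated ranks $r\le4$, coarse search grids, or gradient noise, which may blur the narrow valleys involved.

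## Appendix A. Additional related work

**Heavy-ball dynamics.** The method and its optimal asymptotic tuning are due to Polyak (1964). Goujaud et al. (2023, Section 2) review the rate on quadratics as a function of $(\eta,\beta)$. The link with Chebyshev polynomials is classical (Golub and Varga, 1961). Danilova et al. (2018) study the transient peak near Polyak's tuning, which reflects the same double root as our large slopes. Bordelon and Mori (2026) optimize momentum schedules in a random feature model.

**Approximation by zeros.** Appendix C uses the first- and second-moment method of metric Diophantine approximation (see Harman, 1998), together with van der Corput's estimate for lattice points near a curve.

**Finite-width fluctuations.** The reduction to $(A_n,\chi^{(0)})$ and its central limit theorem come from Sakai and Imaizumi (2026). Lemma B.2 is a total-variation version of that limit theorem.

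## Appendix B. Basic properties and finite-width fluctuations

Write $s=\sqrt\beta$, $\bar s=\bar\beta^{1/2}$, $s_*=\beta_*^{1/2}$ and $\varepsilon=T/\sqrt n$. We freely discard events of arbitrarily small limiting probability, and constants may depend on what is discarded. In particular, $D$ may be confined to a compact subset of $\{\nu_1>\dots>\nu_r,\ \beta_*<\bar\beta,\ \omega>0\}$.

Let $U_T$ be the Chebyshev polynomial of the second kind. Comparing recursions gives, for $s>0$,
$$
p_T(x)=s^TQ(z,s),\qquad Q(z,s)=U_T(z)-sU_{T-1}(z),\qquad z=\frac{1+s^2-x}{2s}. \tag{2}
$$

**Lemma B.1 (The residual polynomial).** Let $0<s\le\bar s$.

(a) If $|z|=\cosh\alpha$ with $\alpha\ge0$, then $|Q|\ge(1-s)e^{T\alpha}\sum_{i=0}^Te^{-2i\alpha}\ge(1-s)(T+1)$.

(b) If $z=\cos\theta$ with $0<\theta<\pi$, then
$$
Q=\frac{\sqrt x}{\sin\theta}\sin\Psi,\qquad \Psi=T\theta+\psi(\theta,s),\qquad \psi=\arg(e^{i\theta}-s).
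$$
The phase $\Psi$ increases from $0$ to $(T+1)\pi$, with $T\le\partial_\theta\Psi\le T+C$.

(c) If $|z|\le1$, then $|\partial_sQ|=|U_{T-1}(z)|\le C(1+|Q|)$.

(d) If $1-z^2\le\vartheta^2$ on an interval $I$, and $h\le(1-s)T$, then
$$
\operatorname{Leb}\{z\in I:|Q(z,s)|\le h\}\le Ch\,(\vartheta^2/T+\vartheta|I|).
$$

*Proof.* For (a), use $U_{T-1}(|z|)\le U_T(|z|)=\sum_{i=0}^Te^{(T-2i)\alpha}$.

For (b), we have $Q\sin\theta=\operatorname{Im}[e^{iT\theta}(e^{i\theta}-s)]$, $|e^{i\theta}-s|^2=x$ and $\partial_\theta\psi=(1-s\cos\theta)/x$.

Part (c) follows from $|\sin T\theta|\le|\sin\Psi|+\sin\psi$ and $\sin\psi=\sin\theta/\sqrt x$.

For (d), the set lies in $(-1,1)$ by (a). Let $J$ be the interval of angles corresponding to $I\cap(-1,1)$, and let $\vartheta_0=\sup_J\sin\theta\le\vartheta$. On the set, $|\sin\Psi|\le Ch\vartheta_0$. Its measure in the variable $\Psi$ is therefore at most $Ch\vartheta_0(1+T|J|)$. Finally, $|dz|\le\vartheta_0\,d\Psi/T$, and concavity of the sine gives $\vartheta_0|J|\le2\int_J\sin\theta\,d\theta\le2|I|$. ∎

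We use Prokhorov's local limit theorem (see Bally and Caramellino, 2016): centered and normalized sums of i.i.d. square-integrable random vectors converge in total variation to their Gaussian limit if some partial sum has a density.

**Lemma B.2 (Fluctuations in total variation).** Let $\Xi_n=\sqrt n(D_n-D)$, and let $\xi_n=\sqrt n(\nu_n-\nu)$ be its first block. Both $(D,\Xi_n)$ and $(D_n,\Xi_n)$ converge in total variation to a pair $(D,\Xi)$ with a density. The first block $\xi$ of $\Xi$ has law $\mathcal N(0,2I+2\mathbf1\mathbf1^\top)$ and is independent of $D$.

*Proof.* Condition on the data and work on the range of $K$, in the basis $u_j$ with signs chosen so that $\langle y,u_j\rangle>0$. Then $A_n=S_0K^{1/2}SK^{1/2}$ and the initial prediction is $n^{-1/2}A_n^{1/2}Z$. Here $nS_0\sim\chi_n^2$, $nS$ is standard Wishart with $n$ degrees of freedom, $Z\sim\mathcal N(0,I_r)$, and the three are independent. By Prokhorov's theorem,
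$$
Y_n=(\sqrt n(S_0-1),\ \sqrt n(S-I),\ Z)
$$
converges in total variation to a nondegenerate Gaussian vector.

Since the eigenvalues are simple, $D_n=D+f(Y_n/\sqrt n)$ with $f$ smooth near $0$ and $f(0)=0$. The $\nu_j$-component of $df_0$ is $dS_0+dS_{jj}$. The $\omega_j$-component is $-2\sqrt{\omega_j\lambda_j}\,dZ_j$ plus a linear function of $dS$. Thus $df_0$ is surjective, and $\xi$ has the stated law whatever the data.

Append linear coordinates to $f$ to obtain a local diffeomorphism $\tilde f$. The maps $\sqrt n\tilde f(\cdot/\sqrt n)$ converge to $d\tilde f_0$ in $C^1$ on compact sets. A change of variables and Scheffé's lemma give conditional convergence of $\Xi_n$ in total variation. Integrating over the data proves the claim for $(D,\Xi_n)$.

If $g$ is the density of $(D,\Xi)$, then $(D+\Xi/\sqrt n,\Xi)$ has density $g(D-\Xi/\sqrt n,\Xi)$. This converges to $g$ in $L^1$, which proves the claim for $(D_n,\Xi_n)$. ∎

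Consequently, statements proved in probability for functions of $(D,T)$ also hold for the same functions of $(D_n,T)$.

**Lemma B.3 (Transferred hyperparameters miss the zeros).** Let $\eta$ and $s\le\bar s$ be functions of $(D_n,n)$, both $\Theta_p(1)$. Fix $j$, and let $z$ and $z'$ correspond in (2) to $\eta\mu_j$ and $\eta\mu_{n,j}$. If $(1-z'^2)_+=O_p(\vartheta_n^2)$ for a deterministic $\vartheta_n\in[n^{-1/4},1]$, then
$$
|Q(z,s)|^{-1}=O_p(\vartheta_n^2/\varepsilon+\vartheta_n+T^{-1}).
$$

*Proof.* We have $z=z'+\frac{\eta\mu_{n,j}}{2s}(1-e^{-\xi_{n,j}/\sqrt n})$. By Lemma B.2 we may treat $\xi_n$ as a Gaussian vector independent of $D_n$. Outside a small event, $z$ then lies within $Cn^{-1/2}$ of $z'$, where its conditional density is at most $C\sqrt n$. For $h\le(1-\bar s)T$, Lemma B.1(d) bounds the remaining probability of $|Q|\le h$ by $Ch(\vartheta_n^2/\varepsilon+\vartheta_n)$. ∎

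## Appendix C. Infinite-width analysis at fixed momentum

In this appendix and the next, $s=\bar s$ and $\rho=T^{-r/(r-1)}$. Thus $\rho^{r-1}=T^{-r}$ and $T\rho\to0$.

Put $x_\pm=(1\pm s)^2$. Regard $\theta$ and $\Psi$ as functions of $w=\log x$ on $\mathcal W=(\log x_-,\log x_+)$. Differentiation gives
$$
\theta'=\frac{x}{\sqrt{(x-x_-)(x_+-x)}},\qquad (\log\theta')''=\frac{xx_-}{2(x-x_-)^2}+\frac{xx_+}{2(x_+-x)^2}>0. \tag{3}
$$
So $\theta'$ is bounded below and has exactly one critical point. Let $\mathcal W_\delta$ consist of the points of $\mathcal W$ at distance at least $\delta$ from this point and from the endpoints.

Define $w_k$ by $\Psi(w_k)=k\pi$ for $0\le k\le T+1$. The measures $T^{-1}\sum_k\delta_{w_k}$ converge weakly to $\pi^{-1}\theta'\,dw$. Distinct points $w_k$ in $\mathcal W_\delta$ are at distance $\gtrsim1/T$.

### C.1 Differences of zeros

Van der Corput's estimate states the following. If $f$ is $C^2$ on an interval $J$ and $|f''|\asymp\lambda\le1$ there, then, with braces denoting fractional parts,
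$$
\sum_{k\in J\cap\mathbb Z}\big(\{f(k)\}-\tfrac12\big)=O\big(|J|\lambda^{1/3}+\lambda^{-1/2}\big). \tag{4}
$$
It follows from the second-derivative test (Graham and Kolesnik, 1991, Theorem 2.2) and the Erdős–Turán inequality.

For fixed $\delta,M>0$, let $h=M\rho$ and $\sigma=\pi^{-1}\theta'\mathbf 1_{\mathcal W_\delta}$. Define
$$
F(w)=\frac{\#\{k:w_k\in\mathcal W_\delta,\ |w-w_k|\le h/2\}}{Th},\qquad \Gamma(v)=\int F(w)F(w+v)\,dw .
$$

**Lemma C.1 (Pair correlation).** For large $T$, we have $\Gamma(v)\le(Th)^{-1}$ when $|v|\le h$, and $\Gamma(v)\le C_\delta$ when $|v|>h$. The constant $C_\delta$ does not depend on $M$. For each $v\ne0$, we have $\Gamma(v)\to\int\sigma(w)\sigma(w+v)\,dw$.

*Proof.* Summing over $w_k,w_l\in\mathcal W_\delta$,
$$
\Gamma(v)=(Th)^{-2}\sum_{k,l}(h-|w_l-w_k-v|)_+=(Th)^{-2}\int_0^hN(v,t)\,dt, \tag{5}
$$
where $N(v,t)$ counts the pairs with $v-t<w_l-w_k\le v+t$. Since $Th\to0$, only pairs with $k=l$ contribute when $|v|$ is below a small multiple of $1/T$. This settles that range, so assume $|v|\gtrsim1/T$.

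For real $k$, put $w=\Psi^{-1}(\pi k)$ and $f_v(k)=\Psi(w+v)/\pi$. The set $J$ of $k$ with $w,w+v\in\mathcal W_\delta$ is a union of at most four intervals, and
$$
N(v,t)=\sum_{k\in J\cap\mathbb Z}\big(\lfloor f_{v+t}(k)\rfloor-\lfloor f_{v-t}(k)\rfloor\big)+O(1).
$$
We compute
$$
f_v'=\frac{\Psi'(w+v)}{\Psi'(w)},\qquad f_v''=\frac{\pi\Psi'(w+v)}{\Psi'(w)^2}\big[(\log\Psi')'(w+v)-(\log\Psi')'(w)\big].
$$
On compact subsets of $\mathcal W$, $\Psi'/T\to\theta'$ with all derivatives. Hence (3) gives $|f_{v\pm t}''|\asymp|v|/T$. By (4), uniformly in $t\le h$ and $v$,
$$
N(v,t)=2tT^2\Big(\int\sigma(w)\sigma(w+v)\,dw+o(1)\Big)+O\big(T^{2/3}+(T/|v|)^{1/2}\big).
$$
Because $r\ge5$, we have $T^2h\ge MT^{3/4}$. The error is therefore $o(T^2h)$ for $|v|\ge T^{-1/3}$. This proves the limit, and the bound in that range.

For $1/T\lesssim|v|<T^{-1/3}$, the points $w$ and $w+v$ lie in one component of $\mathcal W_\delta$. So $f_v(k)-k$ is monotone on each interval of $J$, with derivative of size $\asymp|v|$. A counted pair requires it to be within $CTh$ of an integer. There are $O(T|v|)$ relevant integers, each accounts for $O(1+Th/|v|)$ values of $k$, and $k$ determines $l$. Thus $N(v,t)\le C(T|v|+T^2h)\le2CT^2h$. ∎

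### C.2 Resonances

Call $k\in\{0,\dots,T+1\}^r$ an *$M$-resonance* of $\nu$, with *location* $w$, if
$$
|w+\nu_j-w_{k_j}|\le M\rho\qquad(1\le j\le r).
$$
Call it *$\delta$-regular* if every $w_{k_j}$ lies in $\mathcal W_\delta$. Write $\mathbf w_k=(w_{k_j})_j$ and $\overline{\mathrm P}=\limsup_{T\to\infty}\mathrm P$.

**Lemma C.2 (Existence and separation of resonances).**

(a) $\overline{\mathrm P}(\text{an $M$-resonance exists})\to0$ as $M\to0$, and $\overline{\mathrm P}(\text{none exists})\to0$ as $M\to\infty$.

For each fixed $M$, the following also hold.

(b) The number of $M$-resonances is $O_p(1)$, and $\overline{\mathrm P}(\text{one of them is not $\delta$-regular})\to0$ as $\delta\to0$.

(c) The event that two distinct $M$-resonances satisfy $\operatorname{dist}_\infty(\mathbf w_l-\mathbf w_k,\mathbb R\mathbf1)\le\gamma\rho$ has $\overline{\mathrm P}\to0$ as $\gamma\to0$.

(d) Let $\zeta=\zeta_T\in\mathbb R^r$ be deterministic, with $\min_{i\ne j}|\zeta_i-\zeta_j|/\rho\to\infty$. The event that $\nu$ and $\nu+\zeta$ have $M$-resonances at locations within $\gamma$ of each other has $\overline{\mathrm P}\to0$ as $\gamma\to0$.

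*Proof.* These events depend only on $\nu'=(\nu_j-\nu_1)_{j\ge2}$, which has a density. So sets of small Lebesgue measure have small probability. For each $k$,
$$
\operatorname{Leb}\{\nu':k\text{ is an $M$-resonance}\}\le(4M)^{r-1}T^{-r}. \tag{6}
$$
Summing over $k$ gives the first assertions of (a) and (b). The proportion of irregular $k$ vanishes as $T\to\infty$ and then $\delta\to0$, which completes (b). In (c) and (d) we may therefore consider only regular resonances.

*Existence.* Define
$$
R_T(\nu')=\int\prod_jF(w+\nu_j)\,dw,\qquad R(\nu')=\int\prod_j\sigma(w+\nu_j)\,dw .
$$
If $R_T>0$, an $M$-resonance exists. Since $F\,dw\to\sigma\,dw$ weakly and $R$ is continuous with compact support, $\int R_TR\to\int R^2$. A linear change of variables, Lemma C.1 and dominated convergence give
$$
\int R_T^2\,d\nu'=\int\Gamma(v)^r\,dv\le2h(Th)^{-r}+\int R^2\,d\nu'+o(1).
$$
Here $h(Th)^{-r}=M^{1-r}$. Thus $\limsup\int(R_T-R)^2\le2M^{1-r}$, and
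$$
\limsup_{T\to\infty}\operatorname{Leb}\{R_T=0,\ R\ge\gamma\}\le2M^{1-r}\gamma^{-2}.
$$
The inequality $\beta_*<\bar\beta$ says that $\nu_1-\nu_r<|\mathcal W|$. So $\mathrm P(R<\gamma)$ is arbitrarily small when $\delta$ and $\gamma$ are small. Letting $M\to\infty$ completes (a).

*Part (c).* Take $h=4\gamma\rho$. Consider a regular pair $k\neq l$ with $\|\mathbf w_l-\mathbf w_k-v_0\mathbf1\|_\infty\le h/4$. It has $|v_0|\gtrsim1/T$. By (5), it contributes at least $(Th)^{-2r}(h/2)^{r+1}$ to $\int_{|v|>h}\Gamma^r$. This integral is bounded independently of $\gamma$, so there are $O(\gamma^{r-1}T^r)$ such pairs. Now apply (6).

*Part (d).* Take $h=4M\rho$. On the event in question, for large $T$,
$$
\iint_{|w-w'|\le2\gamma}\prod_jF(w+\nu_j)F(w'+\nu_j+\zeta_j)\,dw\,dw'\ \ge\ (h/2)^2(Th)^{-2r}=\tfrac14(4M)^{2-2r}.
$$
The integral of the left side over $\nu'$ is $\int_{|v|\le2\gamma}\prod_j\Gamma(v+\zeta_j)\,dv$. For each $v$, at most one $j$ has $|v+\zeta_j|\le h$. Lemma C.1 therefore bounds this integral by $4\gamma C_\delta^r+2rC_\delta^{r-1}/T$. Markov's inequality finishes the proof. ∎

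## Appendix D. Proof of Theorem 3.1

Let $q(w)=s^{-T}p_T(e^w)$ and
$$
\ell(w;D)=(T\rho)^{-2}\sum_j\omega_j\,q(w+\nu_j)^2 .
$$
Then $\phi_{\infty,T}(e^w,\bar\beta)-\phi_0=(2m)^{-1}\bar\beta^T(T\rho)^2\ell(w;D)$. Note that $\nu_n=\nu+\rho\tau\xi_n$ and $T\rho\tau=\varepsilon$. Write $\hat w_n=\log\eta_{n,T}$. By passing to subsequences, we may assume that $\tau$ has a limit in $[0,\infty]$.

**Step 1: valleys.** Suppose $\ell(w;D)\le M^2$. By Lemma B.1(a,b), for large $T$ each $w+\nu_j$ lies in $\mathcal W$ and satisfies $|\sin\Psi|\le CMT\rho$. Since $\Psi'\gtrsim T$, the point $w$ is the location of a $CM$-resonance. Conversely, $\ell$ is bounded at the location of a regular $M$-resonance. Lemma C.2(a,b) now gives $\min\ell(\cdot;D)=\Theta_p(1)$. This is the first assertion of the theorem, and it also holds for $D_n$.

For a regular resonance $k$, introduce coordinates $t$ and $e=e^k$ by
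$$
w=w_{k_1}-\nu_1+\rho t,\qquad w+\nu_j=w_{k_j}+\rho(t+e_j).
$$
Then $e_1=0$, and $e$ is bounded. We call a large fixed interval of $t$ the *valley* of $k$. At regular zeros $|q'|\asymp T$, and nearby $q''=O(T^2)$. Therefore
$$
\ell=\sum_jg_j(t+e_j)^2+o(1),\qquad g_j=\omega_j\,q'(w_{k_j})^2/T^2\asymp1 .
$$
The error is $o(1)$ in $C^2$ on bounded sets of $(t,e,\omega)$, uniformly over regular $k$.

Let a bar denote the $g$-weighted mean. In the valley, $\ell$ is uniformly convex in $t$. By the implicit function theorem, its minimizer and minimum satisfy
$$
t_k=-\bar e+o(1),\qquad V_k=\sum_jg_j(e_j-\bar e)^2+o(1), \tag{7}
$$
with errors that are $o(1)$ in $C^1$ as functions of $(e,\omega)$. The proxy's loss in this valley is obtained by replacing $(e,\omega)$ with $(e+\tau\xi_n,\omega_n)$.

**Step 2: no ties.** We claim that, for fixed $M$,
$$
\overline{\mathrm P}\big(|V_k-V_l|\le\gamma\text{ for two distinct $M$-resonances}\big)\to0\qquad(\gamma\to0). \tag{8}
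$$
Replace $\nu$ by $\nu+\rho U$, where $U$ is independent and uniform on the unit ball of $\{e_1=0\}$. This changes the law of $D$ by $o(1)$ in total variation. Every $M$-resonance of $\nu+\rho U$ is an $(M+1)$-resonance of $\nu$. By Lemma C.2(b,c), outside a small event these are regular, bounded in number, and satisfy $\|e^k-e^l\|\ge\gamma_0$ for a fixed $\gamma_0>0$.

Condition on $D$. By (7), as functions of $U$, the depths $V_k$ and $V_l$ are within $o(1)$ of uniformly positive definite quadratics vanishing at $-e^k$ and $-e^l$. The difference of these quadratics lies in a compact family of nonzero polynomials. The probability that its absolute value is at most $2\gamma$ tends to zero uniformly over such a family. This proves (8).

**Step 3: $\tau\to0$.** The proxy's optimum lies in the valley of an $M$-resonance of $\nu$, for large fixed $M$. Each depth changes by $o_p(1)$ when $D$ is replaced by $D_n$. By (8), both models select the same valley $k$ with probability tending to one. Since $\omega_n-\omega=O_p(n^{-1/2})=o_p(\tau)$, (7) gives
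$$
\Delta t_k=-\tau\big(\bar\xi_n+o_p(1)\big),\qquad \Delta V_k=\tau\Big(2\sum_jg_j(e_j-\bar e)\xi_{n,j}+o_p(1)\Big).
$$
The coefficient vectors of these two linear forms are functions of $(D,T)$. Both have norm $\Theta_p(1)$, the second because $V_k=\Theta_p(1)$. Lemma B.2 shows that both differences are $\Theta_p(\tau)$.

Hence $b_{n,T}=\Theta_p(\rho\tau)=\Theta_p(n^{-1/2})$. In the units of $\ell$, the loss gap is $\Theta_p(\tau)$ and the suboptimality gap is $\Theta_p(\tau^2)$. This proves all claims in this case.

**Step 4: an upper bound when $\tau\gtrsim1$.** By Step 1 for $D_n$, each $\hat w_n+\nu_j$ is within $O_p(\rho+n^{-1/2})=O_p(n^{-1/2})$ of a regular zero. There $q=O(1)$ and $q'=O(T)$. Thus $c_{n,T}=O_p(\bar\beta^T\min\{\varepsilon^2,1\})$. Step 1 also gives $a_{n,T}=O_p(\bar\beta^T(T\rho)^2)$.

**Step 5: $\tau$ has a limit in $(0,\infty)$.** Suppose $\ell(\hat w_n;D)\le\min\ell(\cdot;D)+\gamma$ with $\gamma$ small. By Step 1 and (8), outside a small event $\hat w_n$ lies in the best valley $k$ of $D$. Its coordinate $t$ is then within $C\sqrt\gamma$ of $t_k$.

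It also minimizes the proxy's loss in that valley, so (7) gives $t=t_k-\tau\bar\xi_n+o_p(1)$. Hence $|\bar\xi_n|\le C\sqrt\gamma+o_p(1)$, an event whose limiting probability vanishes as $\gamma\to0$. The suboptimality gap is therefore bounded below in probability in the units of $\ell$. Step 4 completes this case.

**Step 6: $\tau\to\infty$.** Lemma B.3 with $\vartheta_n=1$ gives
$$
\min\{\varepsilon,1\}/|q(\hat w_n+\nu_1)|=O_p(1).
$$
Since $T\rho=o(\min\{\varepsilon,1\})$, this one mode dominates both optimal excess losses. With Step 4, this yields the order of $c_{n,T}$ and shows that $c_{n,T}/a_{n,T}\to\infty$.

By Lemma B.2, we may replace $\xi_n$ by $\xi$ and condition on it. Almost surely, $\zeta=\rho\tau\xi$ satisfies the hypothesis of Lemma C.2(d). By that lemma and Fatou's lemma, $|\hat w_n-\log\eta_{\infty,T}|$ is bounded below in probability. Both logarithms are $O_p(1)$, so $b_{n,T}=\Theta_p(1)$. ∎

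## Appendix E. Infinite-width analysis under joint tuning

### E.1 Coordinates and the limiting objective

Let $z_j$ correspond to $\eta\mu_j$ in (2). We use the rescaled margins
$$
v=(v_1,v_r)=\big(T(1+z_1),\ T(1-z_r)\big)
$$
as coordinates for $(\eta,s)$, so that $v=0$ is Polyak's tuning. Put $z_j^*=\cos\theta_j^*=(\mu_1+\mu_r-2\mu_j)/(\mu_1-\mu_r)$. Since $z_j$ is affine in $\mu_j$,
$$
z_j=\frac{z_r+z_1}2+\frac{z_r-z_1}2z_j^*,\qquad \frac{1+s^2}{2s}=\frac{\mu_1+\mu_r-(\mu_rv_1+\mu_1v_r)/T}{\mu_1-\mu_r}. \tag{9}
$$
We have $\log s=-\operatorname{arccosh}\frac{1+s^2}{2s}$. So $2T\log(s/s_*)$ is convex in $v$, with gradient $L=(\kappa^{-1/2},\kappa^{1/2})$ at $0$. In particular,
$$
(s/s_*)^{2T}\ge e^{L\cdot v}. \tag{10}
$$

Separate the interior and extreme modes:
$$
\Phi(v;D):=2m\beta_*^{-T}(\phi_{\infty,T}-\phi_0)=H_T(v;D)+\sum_{j\in\{1,r\}}B_jE_j^2,
$$
where $B_j=\omega_j(s/s_*)^{2T}$ and $E_j=Q(z_j,s)$. Define
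$$
\varphi_T(D)=\big(T\theta_j^*+\psi(\theta_j^*,s_*)\big)_{1<j<r}\in(\mathbb R/\pi\mathbb Z)^{r-2}.
$$
For smooth $f$, the expression $T[f(v/T)-f(0)]$ extends smoothly to $1/T=0$. Hence, for bounded $v$, $B_j$ is smooth in $(v,D,1/T)$. Likewise, by (9) and Lemma B.1(b), $H_T$ is a smooth function of $(v,\varphi_T(D),D,1/T)$. At $1/T=0$ and phase $\varphi$, this function equals
$$
H(v)=e^{L\cdot v}\sum_{1<j<r}g_j\sin^2(\varphi_j+l_j\cdot v),
$$
where
$$
g_j=\frac{\omega_j\eta_*\mu_j}{\sin^2\theta_j^*},\qquad l_j=\tfrac12(-t_j,\,1/t_j),\qquad t_j=\tan(\theta_j^*/2).
$$
No two of the vectors $L,l_2,\dots,l_{r-1}$ are parallel.

**Lemma E.1 (The limiting problem).** Let $\varphi$ be uniform and independent of $D$. Almost surely, $H$ is positive on $[0,\infty)^2$ and has a unique minimizer $v^*$ there, with $\partial_jH(v^*)>0$ whenever $v_j^*=0$. The probability $p$ that $v^*$ lies on the boundary belongs to $(0,1)$.

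*Proof.* Write $\Psi_j=\varphi_j+l_j\cdot v$. Let $S$ be a unit segment or a unit square. Given $D$, a union bound over a $\gamma$-net of $S$ shows that
$$
\mathrm P\big(\exists v\in S:\max_j|\sin\Psi_j|\le\gamma\big)\le C\gamma^{r-2-\dim S}. \tag{11}
$$
As $r\ge5$, this proves positivity. Apply it with $\gamma=e^{-N/4}$ to the $O(N)$ unit squares meeting $\{v\geq 0:N\le L\cdot v<N+1\}$. The Borel–Cantelli lemma gives $H(v)\gtrsim e^{L\cdot v/2}$ for large $v$, so minimizers exist.

*Uniqueness.* Given $\mu$, the pair $(\varphi,g)$ has a density. For each integer $N$, $\min_{[0,N]^2}H$ is locally Lipschitz in $(\varphi,g)$, hence differentiable almost everywhere. At a point of differentiability, its gradient equals $\nabla_{\varphi,g}H(v)$ for every minimizer $v$.

Thus any two minimizers $v,v'$ share the values of $e^{L\cdot v}\sin^2\Psi_j$ and $e^{L\cdot v}\sin2\Psi_j$ for all $j$. It follows that $l_j\cdot(v-v')\in\pi\mathbb Z$ for all $j$, and then that $L\cdot(v-v')=0$. If $v\ne v'$, the ratio $(\kappa t_2+1/t_2)/(\kappa t_3+1/t_3)$ is rational. This has probability zero.

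*Boundary derivatives.* Write $\nabla H=e^{L\cdot v}G(v)g$, where the matrix $G(v)$ has columns $L\sin^2\Psi_j+l_j\sin2\Psi_j$. For almost every $\varphi$, $G$ never vanishes on the quadrant and $G(0)$ has rank two. By analyticity, $G$ has rank two on each half-axis outside a countable set. The union of $\ker G(v)$ over the boundary is therefore a null set of vectors $g$.

So almost surely $\nabla H\ne0$ on the boundary, and neither partial derivative vanishes at the origin. The first-order optimality conditions now give the strict inequality.

*Proof that $p<1$.* Condition on $D$. Summing (11) over the unit segments of the boundary, and using the factor $e^{L\cdot v}$, gives $\mathrm P(\min_{\rm boundary}H\le\gamma^2)\le C\gamma^{r-3}$. On the other hand, $v\mapsto(l_j\cdot v)_j$ has rank two. So $\min H\le\gamma^2$ for all $\varphi$ in a tube of measure $\gtrsim\gamma^{r-4}$. Take $\gamma$ small.

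*Proof that $p>0$.* The function $\mathfrak m(t)=\min_{v\ge t\mathbf1}H(v)$ is locally Lipschitz and tends to infinity. Given $D$, the function $H(\cdot+t\mathbf1)$ has the law of a positive multiple of $H$. If $p=0$, then for each $t$ the minimum defining $\mathfrak m(t)$ is almost surely attained in the interior, so the right derivative of $\mathfrak m$ at $t$ is zero. By Fubini's theorem $\mathfrak m$ is almost surely constant, a contradiction. ∎

### E.2 Localization of the optimizer

We first construct competitors. Fix $v\ge0$, and move $z_1$ and $z_r$ to the zeros of $Q(\cdot,s(v))$ nearest in angle. By Lemma B.1(b), each angle moves by at most $\pi/T$. The new point $v'$ therefore satisfies $v'-v=O(T^{-1/2})$. Since $s(v')-s(v)=O(1/T)$, Lemma B.1(c) gives $E_j(v')=O(1/T)$. Hence, locally uniformly in $D$,
$$
\min\Phi\le H_T(v;D)+o(1). \tag{12}
$$

**Lemma E.2 (Localization).** Let $\mathcal O$ be the set of admissible $(\eta,\beta)$ for which some mode is not underdamped. For every $D$,
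$$
\beta_*^{-T}\inf_{\mathcal O}(\phi_{\infty,T}-\phi_0)\to\infty. \tag{13}
$$
The coordinates $\hat v$ of the optimizer are positive with probability tending to one, and $\hat v=O_p(1)$.

*Proof.* Let $\varrho$ be the largest modulus of a root of $\lambda^2-(1+\beta-\eta\mu_j)\lambda+\beta$, over $j\in\{1,r\}$. It is classical that $\varrho\ge s_*$, with equality only at $(\eta_*,\beta_*)$ (Polyak, 1964; Goujaud et al., 2023, Section 2).

Suppose the normalized loss stays bounded along a sequence in $\mathcal O$ with $T\to\infty$. If $s>0$, then $\varrho=se^\alpha$ with $\cosh\alpha=\max(|z_1|,|z_r|)$, and Lemma B.1(a) shows that the excess loss is $\gtrsim\varrho^{2T}$. For $s=0$ this bound is immediate. Thus $\varrho\to s_*$, which forces $(\eta,\beta)\to(\eta_*,\beta_*)$ and $\alpha\to0$. But then $\sum_{i\le T}e^{-2i\alpha}\to\infty$, and Lemma B.1(a) gives a contradiction. This proves (13). With (12), it also proves positivity of $\hat v$.

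Outside $\mathcal O$, $v$ ranges over a triangle in the positive quadrant. There $s\ge s_*$, and $z_r-z_1\gtrsim1$ because $\eta\mu_r>(1-\bar s)^2$. By (9), the interior $z_j$ stay in a compact subset of $(-1,1)$.

Fix $\mu_1$ and $\mu_r$. The exact phase $\Psi_j$ of an interior mode then depends only on $v$ and $z_j^*$. It is Lipschitz in $v$ uniformly in $T$, and $|\partial\Psi_j/\partial z_j^*|\asymp T$. Therefore (11) holds for the exact phases, with Lebesgue measure on $(z_j^*)$ in place of probability.

By (10), outside a set of measure $C\sum_{N\ge N_0}Ne^{-N/4}$ we have $\Phi\gtrsim e^{L\cdot v/2}$ whenever $L\cdot v\ge N_0$. Since $D$ has a density, comparison with (12) proves tightness. ∎

### E.3 The extreme modes at the optimizer

**Lemma E.3 (Slopes at the optimizer).** Consider a deterministic sequence along which $(D,\varphi_T(D))$ converges to a point where the conclusions of Lemma E.1 hold, and $\hat v$ is positive and bounded. Then $\hat v\to v^*$ and $\Phi(\hat v)\to H(v^*)$. For $j\in\{1,r\}$, put $\Lambda_j=T/\hat v_j$. Then
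$$
E_j(\hat v)=O(1/\Lambda_j),\qquad \Lambda_j\asymp\begin{cases}T,&v_j^*>0,\\ T^2,&v_j^*=0.\end{cases}
$$
At bounded points $v$ with $v_j\asymp\hat v_j$, we have
$$
\partial_jE_j=O(\Lambda_j),\qquad \partial_iE_j=O(1)\ \ (i\ne j),\qquad \nabla^2E_j=O(\Lambda_j^{3/2}). \tag{14}
$$
If also $E_j(v)=O(1)$, then $|\partial_jE_j|\asymp\Lambda_j$.

*Proof.* The two limits follow from $\Phi\ge H_T$, (12), and uniqueness of $v^*$. In particular $E_j(\hat v)=O(1)$.

Write $z_j=\cos\theta$ and $\vartheta=\min(\theta,\pi-\theta)$, so that $\vartheta^2\asymp1/\Lambda_j\to0$. If $T\vartheta\to0$ along a subsequence, Lemma B.1(b) would give $|E_j(\hat v)|\asymp T$. Hence $\vartheta\gtrsim1/T$, that is, $\Lambda_j\lesssim T^2$.

In this range, differentiating $U_T=\sin((T+1)\theta)/\sin\theta$ gives
$$
|\partial_z^kU_T|+|\partial_z^kU_{T-1}|\lesssim T^k\vartheta^{-k-1}\qquad(k=0,1,2).
$$
Where $Q=O(1)$, we have $\sin\Psi\to0$, and differentiating the formula in Lemma B.1(b) gives $|\partial_zQ|\asymp T\vartheta^{-2}$. Also $\partial_jz_j=\pm1/T$, $\nabla s=O(1/T)$ and $\nabla^2s=O(T^{-2})$. The chain rule gives (14) and the lower bound. The equation $\partial_j\Phi(\hat v)=0$ then reads $E_j\partial_jE_j=O(1)$, so $E_j(\hat v)=O(1/\Lambda_j)$.

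It remains to show that $\hat v_j=O(1/T)$ when $v_j^*=0$. Obtain $v'$ from $\hat v$ by moving $z_j$ to the zero of $Q(\cdot,s(\hat v))$ closest to the corresponding endpoint $\pm1$. Then $v_j'\le\pi^2/(2T)$. By Lemma B.1(c), both $E_1(v')$ and $E_r(v')$ are $O(1/T)$. Optimality gives $H_T(\hat v)\le H_T(v')+O(T^{-2})$. By Lemma E.1, $\partial_jH_T$ is bounded below by a positive constant near $v^*$. Thus $\hat v_j\le v_j'+O(T^{-2})$. ∎

## Appendix F. Proof of Theorem 3.2

Let $\hat v_n$ be the coordinates of the proxy's optimizer relative to $D_n$. Lemma E.2 applies to both $D$ and $D_n$, and $(\eta_*,\beta_*)$ is smooth in $D$. This gives the first two assertions. Define
$$
\mathcal B_T=\{\min(\hat v_1,\hat v_r)\le T^{-1/2}\}.
$$

The variables $(\mu_1,\mu_r,\theta_2^*,\dots,\theta_{r-1}^*,\omega)$ are smooth coordinates for $D$. By Lemma B.2 and the Riemann–Lebesgue lemma, $(D,\Xi_n,\varphi_T(D))$ converges in law to $(D,\Xi,\varphi)$, with $\varphi$ uniform and independent of $(D,\Xi)$.

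It suffices to prove the remaining assertions along a subsequence of any given subsequence. By tightness and Skorokhod's representation theorem, we may assume that this convergence is almost sure, and that $\hat v$ and $\hat v_n$ are bounded and eventually positive. Steps 1 and 2 are pathwise in this representation. Lemma E.3 shows that the indicator of $\mathcal B_T$ converges to the indicator that $v^*$ is on the boundary. So $\mathrm P(\mathcal B_T)\to p$.

**Step 1: the loss gap when $\varepsilon\to0$.** With differentials taken in $\nu$,
$$
\varphi_T(D_n)-\varphi_T(D)=\varepsilon\big(d\theta^*[\xi]+o(1)\big).
$$
So Lemma E.3 applies to $D$ and $D_n$ with the same limit $v^*$.

Let $v\ge0$ converge to $v^*$, and suppose that $E_1(v)$ and $E_r(v)$ are bounded under $D$ or under $D_n$. Replacing $D$ by $D_n$ at fixed $v$ leaves $z_1,z_r$ unchanged, and changes $s$ and $B_j$ by $O(n^{-1/2})$. By Lemma B.1(c), the extreme terms of $\Phi$ change by $O(n^{-1/2})=o(\varepsilon)$. Hence
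$$
\Phi(v;D_n)-\Phi(v;D)=\varepsilon(Y+o(1)),\qquad Y=\nabla_\varphi H(v^*)\cdot d\theta^*[\xi]. \tag{15}
$$
The difference of the two minima lies between the values of the left side at $\hat v_n$ and at $\hat v$. Therefore
$$
\Phi(\hat v_n;D_n)-\Phi(\hat v;D)=\varepsilon(Y+o(1)). \tag{16}
$$
Restoring the factors $\beta_*(D_n)^T$ and $\beta_*(D)^T$ gives
$$
2m\beta_*^{-T}a_{n,T}=\varepsilon\,\big|Y+H(v^*)\,d\log\beta_*[\xi]+o(1)\big|. \tag{17}
$$

This linear form in $\xi$ is nonzero. Indeed, adding a common constant to all $\mu_j$ leaves $\theta^*$ fixed and decreases $\log\beta_*$ at a nonzero rate, while $H(v^*)>0$. The vector $\xi$ is nondegenerate and independent of $(D,\varphi)$. Thus $a_{n,T}\asymp\varepsilon\beta_*^T$ almost surely.

**Step 2: the penalty when $T=O(n^{1/6})$.** Here $\varepsilon T^2=O(1)$. Let $\tilde v$ be the coordinates of the proxy's optimizer relative to $D$. By (2),
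$$
|\tilde v_j-\hat v_{n,j}|=\varepsilon\Big(\frac{\eta_*\mu_j}{2s_*}|\xi_j|+o(1)\Big)\asymp\varepsilon\qquad(j=1,r).
$$
Let $\Lambda_j=T/\hat v_{n,j}$ and $\Lambda=\max(\Lambda_1,\Lambda_r)$. Since $\varepsilon=o(1/T)$ and $\hat v_{n,j}\gtrsim1/T$, we have $v_j\asymp\hat v_{n,j}$ on the segment from $\hat v_n$ to $\tilde v$. On this segment, (14) gives $E_j(\cdot;D_n)=O(1+\Lambda_j\varepsilon)=O(1)$. So $|\partial_jE_j|\asymp\Lambda_j$ throughout it.

Parametrize the segment by $[0,1]$. The second derivative of $\Phi(\cdot;D_n)$ along it is
$$
2\sum_{j\in\{1,r\}}B_j\big(\nabla E_j\cdot(\tilde v-\hat v_n)\big)^2+O(\Lambda^{3/2}\varepsilon^2)\asymp\Lambda^2\varepsilon^2 .
$$
The gradient vanishes at $\hat v_n$, so
$$
\Delta:=\Phi(\tilde v;D_n)-\Phi(\hat v_n;D_n)\asymp\Lambda^2\varepsilon^2 .
$$
Apply (15) at $\tilde v$ and use (16). The terms $\varepsilon Y$ cancel, leaving
$$
2m\beta_*^{-T}c_{n,T}=\Phi(\tilde v;D)-\Phi(\hat v;D)=\Delta+o(\varepsilon).
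$$
Dividing by (17) gives $c_{n,T}/a_{n,T}=\Theta(\Lambda^2\varepsilon)+o(1)$. By Lemma E.3, $\Lambda^2\varepsilon\asymp T^5/\sqrt n$ if $v^*$ is on the boundary, and $\Lambda^2\varepsilon\asymp T^3/\sqrt n$ otherwise. This proves part 1.

**Step 3: $T/n^{1/6}\to\infty$.** Return to the original probability space. Put $\varepsilon_1=\min\{\varepsilon,1\}$, so that $T^{-2}=o(\varepsilon_1)$. We compare the sums $\sum_j\omega_jQ(z_j,s)^2$ for $D$ and $D_n$, both at the proxy's optimizer.

- For interior modes, $Q=O_p(1)$ and $\partial_zQ=O_p(T)$. Their terms in the two sums differ by $O_p(\varepsilon_1)$.
- The proxy's extreme terms are $O_p(T^{-2})$, by Lemmas E.3 and B.2.
- For the target's top mode, Lemma B.3 applies with $\vartheta_n^2=\max\{T^{-1},n^{-1/2}\}$. It gives
$$
\varepsilon_1/Q(z_1,s)^2=O_p\big(\sqrt n/T^3+T^{-1}+n^{-1/2}\big)=o_p(1).
$$

Write $\phi^{\rm tr}=\phi_{\infty,T}(\eta_{n,T},\beta_{n,T})$. The three estimates show that
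$$
(\phi^{\rm tr}-\phi^*_{n,T})/(\varepsilon_1\beta_{n,T}^T)\to\infty\quad\text{in probability}. \tag{18}
$$

Suppose first that $\varepsilon\to0$. Then $\beta_{n,T}^T=\Theta_p(\beta_*^T)$, and $a_{n,T}=O_p(\varepsilon\beta_*^T)$ by Step 1. Since $c_{n,T}\ge\phi^{\rm tr}-\phi^*_{n,T}-a_{n,T}$, the conclusion follows from (18).

Suppose instead that $\varepsilon\gtrsim1$. The two optimal excess losses are $O_p(\beta_{n,T}^T)$ and $O_p(\beta_*^T)$. By (18), $(\phi^{\rm tr}-\phi_0)/\beta_{n,T}^T\to\infty$. We also have $(\phi^{\rm tr}-\phi_0)/\beta_*^T\to\infty$. On $\{\beta_{n,T}\ge\beta_*\}$ this follows from the preceding limit. On the complement, the transferred pair lies in $\mathcal O$ and (13) applies.

The transferred excess loss thus dominates both optimal excess losses, and $c_{n,T}/a_{n,T}\to\infty$. Every subsequence has a further subsequence in one of the two cases, which proves part 2. ∎
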